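# Multi-channel image reconstruction without a reference strip

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planar domain with boundary of Hölder smoothness $\beta$ is observed in $N$ channels of Gaussian white noise, with unknown intensities in each channel. Holdai and Korostelev found the rate $\varepsilon^{2\beta/(\beta+1)}$, where $\varepsilon$ is an effective noise level, assuming that a given strip lies inside the domain. We determine what this strip is worth. Without it, the minimax rate for the area of the symmetric difference is $\varepsilon^{2\beta/(2\beta+1)}$. For a domain under one curve, this rate is attained in polynomial time. For a domain between two curves the minimax rate is the same, but our polynomial-time estimator attains only $\varepsilon^{\beta/(\beta+1)}$. Under the partite hypergraph planted clique conjecture, no polynomial-time estimator has a better exponent.

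*Key words and phrases:* boundary estimation, multi-channel model, minimax rates, computational lower bounds, planted clique.

*AMS subject classification:* Primary 62G08, Secondary 62G20, 68Q17.

## 1 Introduction

We consider the recovery of a domain $G$ in the square $K=[0,1]^2$ from many noisy pictures of it. The model, due to Holdai and Korostelev [10], is

$$\dot Y_j(x)=\theta_j'\,\mathbf 1(x\in G)+\theta_j''\,\mathbf 1(x\notin G)+\dot W_j(x),\qquad x\in K,\quad j=1,\dots,N. \tag{1.1}$$

The $\dot W_j$ are independent standard white noises, and the constants $\theta_j',\theta_j''$ are unknown. Put $\Delta\theta=(\theta_j'-\theta_j'')_{j\le N}$. In the regime $\sqrt N\ll\|\Delta\theta\|^2\ll N$, a typical channel shows almost nothing, and the direction of $\Delta\theta$ cannot be estimated consistently. The boundary can nevertheless be found. If $G=\{x_2<\tau(x_1)\}$ with $\tau$ of smoothness $\beta$, then by [10] the value of $\tau$ at a point is estimable at the optimal rate $\varepsilon^{2\beta/(\beta+1)}$, where $\varepsilon^2=N/\|\Delta\theta\|^4$.

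That result assumes $t_0\le\tau\le1-t_0$. Such margins are customary in the one-channel theory [13], where they keep the boundary away from the frame. In (1.1) the lower margin does more. It supplies a labelled sample of the object, and the estimator of [10] reads the weights of the channels from this sample. Now a picture often has a part known to be background, but seldom a part known to be object. We therefore ask: *how well, and how quickly, can the domain be reconstructed if no point of it is known in advance?*

The answer has a statistical part and a computational part. The accuracy of the boundary turns out to depend on the area that it encloses. Moreover, if the domain is detached from the frame, there is a polynomially wide range of areas in which it can be reconstructed accurately, but, under a standard conjecture, not in polynomial time.

The one-dimensional version of (1.1) was studied in [12]. The signal in (1.1) has rank one once the background is removed, which connects the problem with structured principal component analysis. Cai, Li and Ma [8] bound the minimax risk of such problems through metric entropy, and our statistical rate follows their balance between entropy and noise. Projected power iterations for components supported on paths appear in [3, 17]. Trading time for signal strength by enumerating small supports is an idea from sparse PCA [9]. The graph of polynomial pieces that we use goes back to [11], and was applied to filament detection in [2].

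Reductions from planted clique to rank-one models were developed in [5, 16, 7]. The closest hardness result known to us is that of Wang, Lou and Pananjady [17], for paths in layered graphs whose consecutive layers are completely joined. There the positions in different layers are unrelated. A smooth boundary, in contrast, has only a bounded number of continuations at each step, and this is why dynamic programming finds it when the intensities are known. Our main construction overcomes this rigidity by writing the vertices of a clique as the digits of a curve at several scales. Hierarchical random paths were introduced in [4] and used for statistical lower bounds in [1].

## 2 Multi-channel model without the lower margin

Fix an integer $\beta\ge1$, and numbers $L>0$ and $0<t_0<1/2$. Let $\Sigma(\beta,L)$ be the class of functions on $[0,1]$ whose derivative of order $\beta-1$ is $L$-Lipschitz.

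**Definition 2.1.** *The class $\mathcal G_2$ consists of the domains*
$$G=\{x\in K:\ \tau_1(x_1)\le x_2<\tau_2(x_1)\},\qquad \tau_1,\tau_2\in\Sigma(\beta,L),\quad 0\le\tau_1\le\tau_2\le1-t_0 .$$
*Those with $\tau_1=0$ form the class $\mathcal G_1$ of boundary fragments. The fragments with $\tau_2\ge t_0$ form the class $\mathcal G_0$. We write $|G|$ for area and put $\mathcal G_i(s)=\{G\in\mathcal G_i:\ s\le|G|\le2s\}$.*

Thus $\mathcal G_0$ is the class of [10]. As in that paper, we take a known sequence $\varepsilon=\varepsilon_N$ with $\varepsilon\to0$ and $\varepsilon\sqrt N\to\infty$, and set
$$\Theta(\varepsilon)=\Big\{\theta\in\mathbb R^{2N}:\ \frac{\sqrt N}{2\varepsilon}\le\|\Delta\theta\|^2\le\frac{2\sqrt N}{\varepsilon}\Big\}.$$
The risk of an estimator $\hat G$ on a class $\mathcal G$ is
$$R_N(\hat G,\mathcal G)=\sup_{G\in\mathcal G}\ \sup_{\theta\in\Theta(\varepsilon)}\mathbb E_{\theta,G}\,|\hat G\triangle G| .$$

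An estimator is *polynomial-time* if it is a possibly randomized algorithm that reads the integrals of the $\dot Y_j$ over the pixels of an $M\times M$ grid and returns a union of pixels, with $M$ and the number of operations polynomial in $N$. As usual, we ignore rounding errors in real arithmetic, in computing eigenvectors and in Gaussian sampling.

Our results give the following rates.

| Class | Minimax rate | Rate in polynomial time |
|---|---|---|
| $\mathcal G_0$: one curve, with the strip | $\varepsilon^{2\beta/(\beta+1)}$ | the same |
| $\mathcal G_1$: one curve | $\varepsilon^{2\beta/(2\beta+1)}$ | the same |
| $\mathcal G_2$: two curves | $\varepsilon^{2\beta/(2\beta+1)}$ | $\varepsilon^{\beta/(\beta+1)}$ |

The first row is the rate of [10], here for the area loss. The optimality of the last entry is conditional and concerns the exponent. All the other entries are unconditional and sharp up to constants.

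Three quantities will be used throughout:
$$r(s)=\Big(\frac{\varepsilon^2}{s}\Big)^{\frac\beta{\beta+1}},\qquad s_*=\varepsilon^{\frac{2\beta}{2\beta+1}},\qquad s_D=\max\Big\{s_*,\ \Big(\frac{\varepsilon^2}{D}\Big)^{\frac{\beta}{2\beta+2}}\Big\}.$$
The first is the accuracy available for a domain of area $s$. The second solves $r(s)=s$. The third is the area above which our estimator succeeds in time $N^Ce^{CD}$.

The letters $c,C$ denote positive constants that depend only on $\beta,L,t_0$, and in Section 5 also on the parameters fixed there. We always assume $N$ large. Section 3 gives the estimator, Section 4 the minimax lower bound, and Section 5 the computational lower bounds. The lemmas are proved in the Appendix.

## 3 Estimation of the domain

**Motivation: known intensities.** Let $M$ be the smallest power of two with $M\ge N$. Let $T$ be the union of the pixels contained in $[0,1]\times[1-t_0,1]$. It is disjoint from $G$, and $|T|\ge t_0/2$.

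A *level* is a power of two $m$ with
$$2\log(1/\varepsilon)\le m\le\varepsilon^{-2/(\beta+1)} .$$
In particular $m^{\beta+1}\le N\le M$. At level $m$ we cut $K$ into vertical columns $K_1,\dots,K_m$ of width $1/m$.

**Lemma 3.1.** *For each level $m$ one can construct in polynomial time a directed graph with $m$ layers, at most $m^C$ vertices and out-degrees at most $C$, whose edges go from each layer to the next. Each vertex of layer $i$ carries a tile, which is a union of pixels in $K_i\setminus T$. For every $G\in\mathcal G_2$, some path through all the layers has tiles $H_i$ with*
$$|H_i\triangle(G\cap K_i)|\le C_0\,m^{-\beta-1},\qquad i=1,\dots,m .$$

A *piece of length $l$* is a non-empty set that is the union of the tiles along a path with $l$ vertices. There are at most $m^CC^l$ of them. Let $\mathcal H_m$ be the family of pieces of length $m$.

If $\theta$ is known, the log-likelihood of $H\in\mathcal H_m$ is a sum over its tiles. Maximizing it is then a longest path problem, for two curves as well as for one. If $\theta$ is unknown, the natural criterion is quadratic in the data, and it couples all pairs of tiles.

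**Unknown intensities.** Write $Y(f)=(\int f\,dY_j)_{j\le N}$. For $f\in L_2(K)$ vanishing on $T$, put $f^\circ=f-|T|^{-1}(\int f)\mathbf 1_T$. This removes the background:
$$Y(f^\circ)=\Delta\theta\int_Gf+W(f^\circ).$$
Define the symmetric bilinear form
$$S(f,g)=\frac{\varepsilon}{\sqrt N}\Big[\langle Y(f^\circ),Y(g^\circ)\rangle-N\langle f^\circ,g^\circ\rangle\Big].$$
Then
$$S(f,g)=\lambda\int_Gf\int_Gg+Z(f,g),\qquad \lambda=\frac{\varepsilon\|\Delta\theta\|^2}{\sqrt N}\in[1/2,2], \tag{3.1}$$
where $Z$ has mean zero.

For a set $H$ of positive area, put $u_H=\mathbf 1_H/\sqrt{|H|}$. Let $\mathcal U_m$ consist of $0$ and the functions $u_H$ for all pieces $H$ of levels at most $m$. Let $V_m$ be the span of the indicators of the rectangles
$$I\times[0,|I|^\beta),\qquad I\ \text{a dyadic interval},\quad 1/m\le|I|\le1/2 .$$
Its dimension is at most $2m$. Finally, put $\mathcal F_m=V_m\cup\{u\pm u':\ u,u'\in\mathcal U_m\}$.

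**Lemma 3.2.** *For all $G\in\mathcal G_2$ and $\theta\in\Theta(\varepsilon)$, the following event $\mathcal A$ has probability at least $1-\varepsilon^2$:*
$$|Z(f,g)|\le C_1\varepsilon\sqrt m\,\|f\|\,\|g\|\qquad\text{for all levels } m \text{ and all } f,g\in\mathcal F_m .$$

**The estimator.** For a function $f$ that is constant on pixels and vanishes on $T$, define
$$\Phi_m(f)=\arg\max_{H\in\mathcal H_m}S(f,u_H).$$
Both $S(f,\mathbf 1_H)$ and $|H|$ are sums over the tiles of $H$, and $|H|$ takes at most $M^2+1$ values. Hence dynamic programming over the pairs (last vertex, area so far) computes $\Phi_m(f)$ in polynomial time.

Fix an integer $D\ge1$. The *seeds* of level $m$ are of two kinds:

- the functions $u_A$, where $A$ is a piece of level $m$ and length $\min(D,m)$;
- the two functions $\pm f_m$, where $f_m$ maximizes $S(f,f)$ on the unit sphere of $V_m$.

For every pair of levels $m_0\le m$ and every seed $f$ of level $m_0$, compute
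$$H_1=\Phi_{m_0}(f),\qquad H=\Phi_m(u_{H_1}).$$
Accept the candidate $H$ if
$$S(u_H,u_H)\ge\tfrac14|H|,\qquad |H|\ge8C_1\varepsilon\sqrt m,\qquad |H|\ge\tfrac12\varepsilon^2m^{\beta+1}. \tag{3.2}$$
Let $\hat G_D$ be an accepted candidate with the largest $S(u_H,u_H)$, and let $\hat G_D=\emptyset$ if none is accepted. The computation takes at most $N^Ce^{CD}$ operations. It does not use the area of $G$.

For the analysis, suppose that $s=|G|>0$ and put
$$\kappa(f)=\langle f,u_G\rangle,\qquad \kappa(H)=\kappa(u_H),\qquad d(H)=\|u_H-u_G\| .$$
We have $d(H)^2=2-2\kappa(H)$ and $\kappa(H)^2=\frac{|H\cap G|}{|H|}\cdot\frac{|H\cap G|}{s}$. Each of the last two factors lies between $\kappa(H)^2$ and $1$. Together with $|H\triangle G|=|H|+s-2|H\cap G|$, this gives
$$\kappa(H)^2\le\min\Big\{\frac{|H|}s,\frac s{|H|}\Big\},\qquad d(H)^2\sqrt{s|H|}\le|H\triangle G|\le d(H)^2\,(|H|+s). \tag{3.3}$$

The next lemma shows that $\Phi_m$ can turn a weak correlation with $G$ into a strong one.

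**Lemma 3.3.** *Let $m$ be a level with $C_0m^{-\beta}\le s/4$. On $\mathcal A$, every $f\in\mathcal F_m$ with $\|f\|=1$ and $\kappa(f)>0$ satisfies*
$$d(\Phi_m(f))\le\Big(\frac{2C_0m^{-\beta}}{s}\Big)^{1/2}+\frac{4C_1\varepsilon\sqrt m}{s\,\kappa(f)} .$$

Fragments are easier than general domains because one small linear space is well correlated with all of them.

**Lemma 3.4.** *There is a constant $c_0>0$ with the following property. If $G\in\mathcal G_1$ and $s\ge2m^{-\beta}$, then some $f\in V_m$ has $\|f\|=1$ and $\kappa(f)\ge c_0$.*

**Theorem 3.1.** *There are constants $C,C_2$ such that, for all large $N$, all $D\ge1$, all $\theta\in\Theta(\varepsilon)$ and all $G\in\mathcal G_2$ of area $s\ge0$, the following hold with probability at least $1-\varepsilon^2$.*

*(i) $|\hat G_D\triangle G|\le5s$.*

*(ii) If $s\ge C_2s_D$, or if $G\in\mathcal G_1$ and $s\ge C_2s_*$, then $|\hat G_D\triangle G|\le C\,r(s)$.*

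**Proof.** We work on $\mathcal A$. Let $H$ be accepted at level $m$. The second condition in (3.2) gives $|Z(u_H,u_H)|\le|H|/8$. The first condition and (3.1) then give $2|H\cap G|^2/|H|\ge|H|/8$. Therefore every accepted candidate satisfies
$$|H|\le4s,\qquad \varepsilon^2m^{\beta+1}\le8s. \tag{3.4}$$
This proves (i).

For (ii), put
$$\rho=\big(r(s)/s\big)^{1/2}=(s_*/s)^{(2\beta+1)/(2\beta+2)} .$$
By choosing $C_2$ large we make $\rho$ smaller than any given constant. From now on, $m$ is the largest power of two not exceeding $(s/\varepsilon^2)^{1/(\beta+1)}$. Since $s_*\le s\le1$, it is a level, and
$$m^{-\beta}\le2^\beta\rho^2s,\qquad \varepsilon\sqrt m\le\rho s .$$
At this level Lemma 3.3 reads
$$d(\Phi_m(f))\le C\rho/\kappa(f). \tag{3.5}$$

*Step 1: some seed $f$ of a level $m_0\le m$ satisfies $d(\Phi_{m_0}(f))\le1$.*

Suppose first that $G\in\mathcal G_1$, and take $m_0=m$. Comparing $f_m$ with the function of Lemma 3.4, we get from (3.1)
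$$\kappa(f_m)^2\ge c_0^2-4C_1\rho\ge c_0^2/4 .$$
So (3.5) proves the claim for one of the seeds $\pm f_m$.

Suppose next that $G\in\mathcal G_2$ and $s\ge C_2s_D$. Let $m_0$ be the smallest level with $C_0m_0^{-\beta}\le s/8$. Then $m_0\le m$, and either $m_0\le Cs^{-1/\beta}$ or $m_0\le4\log(1/\varepsilon)$.

Put $l=\min(D,m_0)$. At level $m_0$ the square is covered by at most $2m_0/l$ blocks of $l$ consecutive columns. Hence some block $B$ has $g=|G\cap B|\ge sl/(2m_0)$. The part of the path of Lemma 3.1 over this block defines a piece $A$ with
$$|A\triangle(G\cap B)|\le C_0\,l\,m_0^{-\beta-1}\le g/4 .$$
It follows that
$$\kappa(A)^2\ge\frac{(3g/4)^2}{(5g/4)\,s}\ge\frac l{5m_0}.$$
By Lemma 3.3,
$$d(\Phi_{m_0}(u_A))\le\frac12+9C_1\max\Big\{\frac{\varepsilon m_0}{s\sqrt D},\ \frac{\varepsilon\sqrt{m_0}}s\Big\}.$$
The second entry of the maximum is at most $\rho$. If $m_0\le Cs^{-1/\beta}$, the first entry is at most $C\,C_2^{-1-1/\beta}$, by the definition of $s_D$. Otherwise it is at most $4\varepsilon\log(1/\varepsilon)/s_*$, which tends to zero. The claim follows for large $C_2$.

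*Step 2: an accurate candidate is accepted.*

The set $H_1$ found in Step 1 has $\kappa(H_1)\ge1/2$. By (3.5), the candidate $H=\Phi_m(u_{H_1})$ has $d(H)\le C\rho$. For small $\rho$ this gives $\kappa(H)^2\ge0.9$, so that $0.9s\le|H|\le s/0.9$ by (3.3). Also
$$S(u_H,u_H)\ge0.45s-C_1\rho s\ge s/3 .$$
Since $\varepsilon\sqrt m\le\rho s$ and $\varepsilon^2m^{\beta+1}\le s$, all three conditions in (3.2) hold.

*Step 3: the winner is as accurate.*

Let $\hat G=\hat G_D$ be accepted at level $m'$. By (3.4), $\varepsilon\sqrt{\max(m,m')}\le2\rho s$. Since $S(u_{\hat G},u_{\hat G})\ge S(u_H,u_H)$,
$$\lambda s\big(\kappa(H)^2-\kappa(\hat G)^2\big)\le Z(u_{\hat G}-u_H,\ u_{\hat G}+u_H)\le4C_1\rho s\,\big(d(\hat G)+d(H)\big).$$
For every set we have $d^2/2\le1-\kappa^2\le d^2$. Thus
$$\tfrac12d(\hat G)^2-d(H)^2\le8C_1\rho\,\big(d(\hat G)+d(H)\big),$$
which implies $d(\hat G)\le C\rho$. Finally, (3.3) and (3.4) give $|\hat G\triangle G|\le C\rho^2s=C\,r(s)$. □

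The loss never exceeds $1$, so the complement of $\mathcal A$ adds at most $\varepsilon^2$ to the risk. Since $r$ is decreasing and $r(s_*)=s_*=s_N$, we obtain the following bounds.

**Corollary 3.1.** *For all $D\ge1$,*
$$R_N(\hat G_1,\mathcal G_0)\le C\varepsilon^{\frac{2\beta}{\beta+1}},\qquad R_N(\hat G_1,\mathcal G_1)\le C\varepsilon^{\frac{2\beta}{2\beta+1}},\qquad R_N(\hat G_D,\mathcal G_2)\le Cs_D .$$
*Moreover, for $\varepsilon^2\le s\le1/4$, both $R_N(\hat G_1,\mathcal G_1(s))$ and $R_N(\hat G_N,\mathcal G_2(s))$ are at most $C\min\{s,r(s)\}$.*

On $\mathcal G_2$, the choice $D=1$ gives the rate $\varepsilon^{\beta/(\beta+1)}$ in polynomial time. The rate $s_*$ is reached when $D\ge\varepsilon^{-2/(2\beta+1)}$.

## 4 Lower bound

As in [10], we make the intensities random. Put $\sigma^2=1/(\varepsilon\sqrt N)\le1$. Let $\theta_j''=0$, and let $\theta_j'=\pm\sigma$ with independent fair signs. Every such $\theta$ belongs to $\Theta(\varepsilon)$. Denote by $\bar{\mathbb P}_G$ the resulting law of the observations.

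**Lemma 4.1.** *If $G\subset G'\subset K$, then the Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(\bar{\mathbb P}_{G'},\bar{\mathbb P}_G)\le2\varepsilon^{-2}\,|G'|\,|G'\setminus G| .$$

The factor $|G'|$ shows that a given displacement of the boundary is less visible when the domain is small.

**Theorem 4.1.** *For all large $N$ and all $0<s\le1/4$,*
$$\inf_{\hat G}R_N(\hat G,\mathcal G_1(s))\ge c\min\{s,r(s)\},$$
*where the infimum is over all estimators. In particular, the minimax risks on $\mathcal G_1$ and $\mathcal G_2$ are both of order $s_*$.*

**Proof.** Fix a piecewise polynomial function $\chi\in C^\beta(\mathbb R)$ with $0\le\chi\le1$, equal to $1$ on $[1/3,2/3]$ and to $0$ outside $[0,1]$. For an interval $I$, let $\chi_I$ be $\chi$ rescaled to $I$.

Put $m=\lceil\min\{s,r(s)\}^{-1/\beta}\rceil$, and divide $[0,1]$ into equal intervals $I_1,\dots,I_m$. Consider the fragments under
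$$\tau_\omega=s+b\,m^{-\beta}\sum_{i=1}^m\omega_i\chi_{I_i},\qquad\omega\in\{0,1\}^m,$$
where $b=\min\{1/8,\ L/\|\chi^{(\beta)}\|_\infty\}$. They belong to $\mathcal G_1(s)$. Each bump has area
$$a=b\,m^{-\beta-1}\int\chi\le\frac{\varepsilon^2}{8s}.$$

If two vectors $\omega$ differ in one coordinate, Lemma 4.1 bounds the divergence by $1/2$. By Pinsker's inequality, the two laws are within $1/2$ in total variation. For any set $\hat G$, the two losses within that bump add up to $a$. So under the uniform prior on $\omega$, each bump contributes at least $a/4$ to the Bayes risk. The total is at least $ma/4\ge c\min\{s,r(s)\}$.

Taking $s=s_*$ and using Corollary 3.1 gives the last assertion. □

**Remark 4.1.** With $s=t_0$ the same fragments lie in $\mathcal G_0$ for large $N$, which gives the lower bound in the first row of the table.

The strip also matters for the pointwise loss of [10]. By Lemma 4.1, the empty set cannot be reliably distinguished from a single bump of area $\varepsilon/2$. Such a bump may have height of order $\varepsilon^{\beta/(\beta+1)}$. Hence the pointwise rate on $\mathcal G_1$ is no better than the square root of the rate in [10].

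## 5 Lower bound in polynomial time

**The hardness assumption.** Fix an integer $p\ge3$ and a rational $\delta>0$. For an integer $k$, put $q=\lceil k^{1+\delta}\rceil$, and take a vertex set divided into $pk$ known parts of size $q$. We observe a $p$-uniform hypergraph on it.

Under the null hypothesis, each $p$-set is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is also chosen uniformly from each part, and all $p$-sets of chosen vertices are made hyperedges.

**Assumption HPC.** *For all such $p$ and $\delta$, no randomized test running in time polynomial in $k$ has its two error probabilities tending to zero as $k\to\infty$.*

The clique has size $pk=o(\sqrt{pkq})$. The assumption is therefore a special case of the partite hypergraph planted clique conjecture of Brennan and Bresler [6, Conjecture 2.3].

**Theorem 5.1.** *Let $\varepsilon=N^{-\gamma}$ with $0<\gamma<1/2$, and let Assumption HPC hold. Then for every $\eta>0$, no polynomial-time estimator satisfies*
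$$R_N(\hat G,\mathcal G_2)=O\big(\varepsilon^{\frac{\beta}{\beta+1}+\eta}\big).$$

**Curves with prescribed digits.** Fix an integer $J\ge1$ and $0<\delta\le1/(J+1)$. We attach intervals to the words $t$ of length at most $J$ in the alphabet $\{1,\dots,k\}$. Start from $I_\emptyset=[0,1]$. Let $I_t'$ be the middle third of $I_t$, and divide $I_t'$ into $k$ equal intervals $I_{t1},\dots,I_{tk}$. A word of length $i$ thus has an interval of length $(3k)^{-i}$.

Put
$$Q=\max\{(3k)^\beta,\ q\},\qquad h_i=\frac{c_1}{qQ^i},$$
where $1/c_1$ is a large integer not depending on $k$. For $t\in\{1,\dots,k\}^J$ and $v\in\{0,\dots,q-1\}^J$, define the *cell*
$$B(t,v)=\Big\{x:\ 0\le x_2-\sum_{i=1}^Jh_iv_i<h_J\,\chi_{I_t'}(x_1)\Big\},$$
with $\chi$ as in Section 4. The cells are translates of one another. Let $a$ be their common area.

A *labelling* $w$ assigns a digit $w(t)\in\{0,\dots,q-1\}$ to every word of length $1,\dots,J$. It defines the set
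$$G_w=\bigcup_{t\in\{1,\dots,k\}^J}B\Big(t,\ \big(w(t_1),\,w(t_1t_2),\,\dots,\,w(t_1\cdots t_J)\big)\Big).$$

**Lemma 5.1.** *If $c_1$ is small enough, the cells are pairwise disjoint and $G_w\in\mathcal G_2$ for every labelling $w$. The common area $s=k^Ja$ of the sets $G_w$ satisfies*
$$c\,k^{-J\beta-2}\le s\le k^{-J\beta-1}.$$

We also need to turn bits into normal variables. The following device is a version of those in [16, 7].

**Lemma 5.2.** *For small $\mu>0$ there is a randomized map from $\{0,1\}$ to $\mathbb R$, computable in $O(k)$ operations, with two properties. The image of $1$ has law $\mathcal N(\mu,1)$. The image of a fair bit is within $e^{-c/\mu^2}+2^{-k}$ of $\mathcal N(0,1)$ in total variation.*

**Proof of Theorem 5.1.** Suppose that such an estimator $\hat G$ exists. We may assume $\eta\le1$. Choose
$$J\ge3/\eta,\qquad J'=\Big\lfloor\frac{J(\beta+1)}{2\gamma}\Big\rfloor,\qquad \delta=\frac1{2J'},\qquad p=J+J' .$$
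Since $J'\ge2J$, we have $\delta\le1/(J+1)$. We use $\hat G$ to build a test that contradicts Assumption HPC.

*Step 1: cells and channels.*

Arrange the $pk$ parts into $p$ groups of $k$ parts. A vertex of group $i$ is then a pair $(t_i,v_i)$, where $t_i\in\{1,\dots,k\}$ is its part and $v_i\in\{0,\dots,q-1\}$ is its place in that part.

A choice of one vertex from each of the first $J$ groups names a cell $B(t,v)$. A choice of one vertex from each of the other $J'$ groups names a channel, so that $N=(kq)^{J'}$. A channel $j$ and a cell $B$ together name a $p$-set. Let $E_{jB}$ indicate whether it is a hyperedge. Different pairs $(j,B)$ name different $p$-sets.

Under the null hypothesis the $E_{jB}$ are independent fair bits. Under the alternative, condition on the clique, and call a cell or a channel *planted* if all its vertices belong to the clique. Then $E_{jB}=1$ when both $j$ and $B$ are planted, and the other bits are independent and fair.

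There are $k^{J'}$ planted channels. Let $w_i(t_i)$ be the place of the clique vertex in part $t_i$ of group $i$. The union of the planted cells is exactly $G_w$ for the labelling
$$w(t_1\cdots t_i)=w_i(t_i).$$
By Lemma 5.1, this union belongs to $\mathcal G_2$ whatever the clique may be.

*Step 2: the pictures.*

Let $M$ be the grid size used by $\hat G$. Refine the grid to size $M'=MN^2(3k)^J/h_J$, which is polynomial in $k$. Replace each cell $B$ by the union $\tilde B$ of the fine pixels whose centres lie in $B$.

The translations between cells preserve the fine grid. Hence the sets $\tilde B$ are disjoint, and each has the same number $n$ of pixels and the same area $\tilde a$. The boundaries of the cells have bounded length, so $|B\triangle\tilde B|\le C/M'\le Ca/N^2$.

Define $\mu>0$ by $\mu^2=\tilde a\,N^{1/2+\gamma}k^{-J'}$. Lemma 5.1 gives $\tilde a\le2k^{-J(\beta+1)-1}$, and $N\le Ck^{(2+\delta)J'}$. Therefore
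$$\mu^2\le Ck^{-J(\beta+1)-1+2\gamma J'+\delta J'}\le Ck^{-1/2}.$$

Apply Lemma 5.2 independently to all the bits $E_{jB}$, obtaining variables $X_{jB}$. There are polynomially many of them. So, up to $o(1)$ in total variation, they are independent normal variables of variance one, with mean $\mu$ if both $j$ and $B$ are planted and mean zero otherwise.

For each pair $(j,B)$, draw independent standard normal variables $\zeta_1,\dots,\zeta_n$, with average $\bar\zeta$. In channel $j$, give the pixels of $\tilde B$ the values
$$\frac1{M'}\Big(\zeta_i-\bar\zeta+\frac{X_{jB}}{\sqrt n}\Big),\qquad i=1,\dots,n .$$
Fill all remaining pixels with independent $\mathcal N(0,M'^{-2})$ variables.

If $X_{jB}\sim\mathcal N(\mu,1)$, the displayed values are independent normal variables with variance $M'^{-2}$ and mean $M'^{-2}\mu/\sqrt{\tilde a}$. This is the law of the pixel integrals in (1.1) at intensity $\mu/\sqrt{\tilde a}$. In the same way, mean zero gives intensity zero.

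Thus, up to $o(1)$ in total variation, the null hypothesis produces pure noise. This is the model (1.1) with $G=\emptyset$, $\theta''=0$ and any admissible $\theta'$.

The alternative produces the model whose domain is the pixel version $\tilde G_w$ of $G_w$. Here $\theta''=0$, while $\theta_j'=\mu/\sqrt{\tilde a}$ in the planted channels and $\theta_j'=0$ in the others. We have
$$\|\Delta\theta\|^2=k^{J'}\mu^2/\tilde a=\sqrt N/\varepsilon,$$
so $\theta\in\Theta(\varepsilon)$. The divergence between the models with domains $\tilde G_w$ and $G_w$ is $\frac12\|\Delta\theta\|^2|\tilde G_w\triangle G_w|\le C/N$. We may therefore replace $\tilde G_w$ by $G_w$.

*Step 3: the test.*

Sum the fine pixels to the $M\times M$ grid, run $\hat G$, and reject the null hypothesis if $|\hat G|>s/2$. Either kind of error forces a loss of at least $s/2$. By Markov's inequality, the sum of the error probabilities is at most $4R_N(\hat G,\mathcal G_2)/s+o(1)$.

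Now $\varepsilon=N^{-\gamma}\le k^{-2\gamma J'}\le k^{1-J(\beta+1)}$, and hence
$$\varepsilon^{\frac\beta{\beta+1}+\eta}\le k^{\,2-J\beta-\eta J(\beta+1)}\le k^{-J\beta-4}=o(s).$$
Both error probabilities tend to zero, and the test runs in time polynomial in $k$. This contradicts Assumption HPC. □

**Remark 5.1.** The hardness does not come from allowing the two curves to touch. Adding $N^{-2}$ to $\tau_2$ makes each domain in the proof connected, and the divergence between the old and new laws is $O(1/N)$.

**Longer running times.** Assumption HPC says nothing about time $e^{CD}$ when $D$ is a power of $N$. The usual substitute for such algorithms is the class of polynomials of degree about $D$ (see [14, 9]). For this class, the same cells give an unconditional bound that matches the second term of $s_D$ for every $D$, up to an arbitrarily small loss in the exponent. Let $\mathbb E_0$ and $\mathrm{Var}_0$ refer to pure noise.

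**Theorem 5.2.** *Let $\eta>0$ and $D=D_N\ge1$. For large $N$ there is a prior $\pi$ on $\mathcal G_2\times\Theta(\varepsilon)$ under which $|G|\ge(\varepsilon^2/D)^{\frac\beta{2\beta+2}+\eta}$ and*
$$\sup_F\frac{(\mathbb E_\pi F-\mathbb E_0F)^2}{\mathrm{Var}_0F}\to0 .$$
*The supremum is over all non-constant polynomials $F$ of degree at most $D$ in finitely many integrals $\int f\,dY_j$.*

**Proof.** Take $J>1/\eta$ and $\delta=1/(J+1)$. Let $k$ be the smallest integer with $k^{-J(\beta+1)}\le\varepsilon/\sqrt D$. Then $k\to\infty$, and Lemma 5.1 gives both $Da^2\le\varepsilon^2$ and the required bound on the area. Let $G=G_w$ with independent uniform digits, and let $\theta$ be as in Section 4.

We use the following formula [14, Theorem 2.6]. For a bounded random signal $X$ observed in standard Gaussian noise in finite dimension, the supremum in question equals
$$\sum_{i=1}^D\frac{\mathbb E\langle X,X'\rangle^i}{i!},$$
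where $X'$ is an independent copy of $X$. The formula applies because all our signals lie in one finite-dimensional space.

Here $\langle X,X'\rangle=\sigma^2a\nu\sum_j\xi_j$. The $\xi_j$ are independent fair signs, and $\nu$ is the number of cells common to two independent domains. Odd moments vanish. For $l\ge1$ we use
$$\mathbb E\Big(\sum_j\xi_j\Big)^{2l}\le\frac{(2l)!\,N^l}{2^l\,l!},\qquad \nu^{2l}\le(2l)!\,(e^\nu-1),\qquad \frac{(2l)!}{l!}\le(2l)^l .$$
Since $\sigma^4N=\varepsilon^{-2}$ and $Da^2\le\varepsilon^2$, the sum is at most
$$(\mathbb Ee^\nu-1)\sum_{1\le l\le D/2}\Big(\frac{la^2}{\varepsilon^2}\Big)^l\le\mathbb Ee^\nu-1 .$$

A word contributes to $\nu$ exactly when the two labellings agree on all its prefixes. So $\nu$ is the size of generation $J$ in a branching process with offspring law $\mathrm{Bin}(k,1/q)$. For $1\le z\le e$ and $k/q\le1/2$, the offspring generating function $\psi$ satisfies
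$$\psi(z)-1\le e^{(k/q)(z-1)}-1\le(2k/q)(z-1).$$
Iterating $J$ times gives $\mathbb Ee^\nu-1\le(e-1)(2k/q)^J\to0$. □

## 6 Appendix

**Proof.** *(Lemma 3.1)* A function $\tau\in\Sigma(\beta,L)$ with values in $[0,1]$ has its derivatives of order below $\beta$, and its Lipschitz constant, bounded by $C$. On column $i$ use the variable $y=mx_1-i+1$. Let $P_i(y)$ be the Taylor polynomial of $\tau$ of degree $\beta-1$ at $y=0$, with coefficients rounded to multiples of $m^{-\beta}$.

These coefficients are bounded by $C$, and $|\tau-P_i|\le Cm^{-\beta}$ on columns $i$ and $i+1$. By the equivalence of norms on polynomials, the coefficients of $P_{i+1}(y)-P_i(1+y)$ are at most $Cm^{-\beta}$ in absolute value.

Take as the vertices of each layer all pairs of polynomials whose coefficients are multiples of $m^{-\beta}$ bounded by $C$. Join two vertices of consecutive layers when both polynomials satisfy the last bound. The number of vertices and the out-degrees are then as stated. The tile of a pair $(P,\bar P)$ consists of the pixels of $K_i\setminus T$ whose centres satisfy $P\le x_2<\bar P$.

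Consider the path obtained from $(\tau_1,\tau_2)$. Since $1/M\le m^{-\beta}$, every point of $H_i\triangle(G\cap K_i)$ is within vertical distance $Cm^{-\beta}$ of one of the two curves. This gives the bound on the area. □

**Proof.** *(Lemma 3.2)* Fix $f,g$ of norm one. Then $\|f^\circ\|,\|g^\circ\|\le C$, and $\varepsilon^{-1}\sqrt N\,Z(f,g)$ equals
$$\langle\Delta\theta,W(g^\circ)\rangle\int_Gf+\langle\Delta\theta,W(f^\circ)\rangle\int_Gg+\big[\langle W(f^\circ),W(g^\circ)\rangle-N\langle f^\circ,g^\circ\rangle\big].$$
The sum of the first two terms is a centred normal variable with variance at most $C\|\Delta\theta\|^2\le CN$. By polarization, the bracket is a difference of bounded multiples of two centred $\chi^2_N$ variables. By [15], $\mathbb P(|\chi_N^2-N|\ge2\sqrt{Nz}+2z)\le2e^{-z}$ for $z>0$. Consequently
$$\mathbb P\Big(|Z(f,g)|>C\varepsilon\big(\sqrt z+z/\sqrt N\big)\Big)\le6e^{-z}.$$

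The set $\mathcal F_m$ is covered by $e^{Cm}$ subspaces of dimension at most $2m$. The unit sphere of each has a $1/4$-net with at most $9^{2m}$ points. On a pair of these subspaces, the norm of a bilinear form is at most twice its maximum over the nets.

Take $z=C'm$ with $C'$ large, and recall that $m\le N$. By the union bound, the inequality of the lemma fails at level $m$ with probability at most $e^{-m}/2$. The sum over the levels is at most $\varepsilon^2$, because every level is at least $2\log(1/\varepsilon)$. □

**Proof.** *(Lemma 3.3)* By Lemma 3.1 there is $H^*\in\mathcal H_m$ with $|H^*\triangle G|\le C_0m^{-\beta}\le s/4$. Then (3.3) gives $d(H^*)^2\le2C_0m^{-\beta}/s$.

Put $H=\Phi_m(f)$. From $S(f,u_H)\ge S(f,u_{H^*})$ and (3.1),
$$\tfrac12\lambda s\,\kappa(f)\big(d(H)^2-d(H^*)^2\big)\le Z(f,u_H-u_{H^*})\le C_1\varepsilon\sqrt m\,\big(d(H)+d(H^*)\big).$$
If $d(H)>0$, divide by $d(H)+d(H^*)$ and use $\lambda\ge1/2$. □

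**Proof.** *(Lemma 3.4)* Let $\tau$ be the upper boundary of $G$. Select the maximal dyadic intervals $I$ of length at least $1/m$ on which the average of $\tau$ is at least $|I|^\beta$. They are disjoint, and none equals $[0,1]$, since $\tau<1$. The integral of $\tau$ outside their union is at most $m^{-\beta}\le s/2$.

Let $I$ be selected. Its parent fails the condition, so the average of $\tau$ on $I$ is at most $2^{\beta+1}|I|^\beta$. On $I$, the function $\tau$ is non-negative and within $L|I|^\beta$ of a polynomial of degree $\beta-1$. The supremum of the absolute value of such a polynomial is at most a constant times the average of its absolute value. Hence $\tau\le C'|I|^\beta$ on $I$, with a constant $C'\ge1$, and so $\min(\tau,|I|^\beta)\ge\tau/C'$ there.

Let $A$ be the union of the rectangles $I\times[0,|I|^\beta)$ over the selected intervals. Then $u_A\in V_m$, $|A|\le s$, and $|A\cap G|\ge s/(2C')$. Thus $\kappa(A)\ge1/(2C')$. □

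**Proof.** *(Lemma 4.1)* The channels are independent under $\bar{\mathbb P}_G$. The density of one channel with respect to pure noise is
$$p_G=e^{-\sigma^2|G|/2}\cosh\Big(\sigma\int_GdY_1\Big)\ge e^{-1/2},$$
and $\mathbb E_0\,p_Gp_{G'}=\cosh(\sigma^2|G\cap G'|)$. For $G\subset G'$, the chi-square divergence in one channel is therefore at most
$$e^{1/2}\,\mathbb E_0(p_{G'}-p_G)^2=e^{1/2}\big[\cosh(\sigma^2|G'|)-\cosh(\sigma^2|G|)\big]\le e^{1/2}\sinh(1)\,\sigma^4|G'|\,|G'\setminus G| .$$
This also bounds the Kullback–Leibler divergence in one channel. Multiply by $N$, and use $N\sigma^4=\varepsilon^{-2}$ and $e^{1/2}\sinh(1)<2$. □

**Proof.** *(Lemma 5.1)* Cells with different $t$ lie over disjoint intervals. For a fixed $t$, the base heights $h_J\sum_iv_iQ^{J-i}$ are distinct integer multiples of $h_J$, because $0\le v_i<q\le Q$. Each cell has height $h_J$, so the cells are disjoint.

Writing $|t|$ for the length of a word, put
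$$\tau_1=\sum_{i=1}^Jh_i\sum_{|t|=i}w(t)\,\chi_{I_t},\qquad \tau_2=\tau_1+h_J\sum_{|t|=J}\chi_{I_t'} .$$
Let $|t|=J$. On $I_t'$, the functions $\chi_I$ attached to the prefixes of $t$ equal $1$, and all the other terms of $\tau_1$ vanish. Outside the intervals $I_t'$ with $|t|=J$, we have $\tau_1=\tau_2$. So the domain between the two curves is $G_w$.

The terms of each inner sum have disjoint supports, up to endpoints. Hence the part of $\tau_1$ with index $i$ has its $\beta$-th derivative bounded by
$$qh_i(3k)^{i\beta}\|\chi^{(\beta)}\|_\infty\le c_1\|\chi^{(\beta)}\|_\infty .$$
For $\tau_2-\tau_1$ the bound is $3^\beta c_1\|\chi^{(\beta)}\|_\infty$. Also $0\le\tau_1\le\tau_2\le c_1(J+1)$. For small $c_1$, both curves lie in $\Sigma(\beta,L)$ and below $1/2$.

Finally, $s=3^{-J-1}h_J\int\chi$. The bounds on $s$ follow from $k\le q\le2k^{1+\delta}$, $k^\beta\le Q\le3^\beta k^{\beta+\delta}$ and $(J+1)\delta\le1$. □

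**Proof.** *(Lemma 5.2)* Let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. Map $1$ to a draw from $\varphi_\mu$, and map $0$ to a draw from the density $g$ proportional to $(2\varphi_0-\varphi_\mu)_+$.

The negative part of $2\varphi_0-\varphi_\mu$ is supported on $\{x>\mu^{-1}\log2\}$. Its integral $b$ is therefore at most $e^{-c/\mu^2}$. The $L_1$ distance between $g$ and $2\varphi_0-\varphi_\mu$ is at most $2b$. Hence $(\varphi_\mu+g)/2$ is within $b$ of $\varphi_0$ in $L_1$.

To draw from $g$, draw $x$ from $\varphi_0$ and accept it with probability $\big(1-\varphi_\mu(x)/(2\varphi_0(x))\big)_+$. Each trial succeeds with probability at least $1/2$. Stopping after $k$ trials changes the law by at most $2^{-k}$. □
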